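# A linear law for hypothesis assignment in sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network must identify one of $m$ hypotheses from independent observations. Each agent can evaluate the likelihoods of only $k$ hypotheses, fixed in advance by a designer who knows the models. A typical pair of hypotheses is then held by only a fraction of order $(k/m)^2$ of the agents. We show that the loss of information is nevertheless linear in $k/m$. First, for any $m$ distributions, a suitable random set of $k$ likelihoods retains in expectation a fraction $\lfloor k/2\rfloor/(m-1)$ of every pairwise squared Hellinger distance. In the worst case this is optimal for $k=2$ and within a factor of two for all $k$. Second, if no agent holds too large a share of the information and no single observation is nearly decisive, a fixed assignment attains a fraction of order $k/m$ of the centralized error exponent. Adaptive reassignment cannot improve this order in the worst case. Third, under conditions of the same kind and for $k=O(m/(\log m\log\log m)^2)$, a distributed algorithm storing $O(k)$ numbers per agent attains this order on any connected graph.

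## I. Introduction

In cooperative estimation, each sensor usually evaluates, stores and transmits one number per hypothesis at every step. This is expensive when the hypotheses are, for example, the cells of a fine map. Paritosh, Atanasov and Martinez [1] proposed giving each agent a small hypothesis set, and asked how these sets should be chosen to balance cost against estimation quality. They selected the sets by a diversity criterion, but did not relate that criterion to the probability of error. We determine the order of the best accuracy that an assignment can guarantee.

*Literature review:* The standard non-Bayesian rules [2]–[4] maintain beliefs on all hypotheses. Partial information sharing [5], [6] shortens the messages, while agents still evaluate every likelihood. In [7] and [8], agents handle only some classes or variables, but these subsets are part of the problem data.

The closest quantitative results concern testing under communication or privacy constraints. Pensia, Jog and Loh [9] obtain a nearly linear dependence on $m$ by an adaptive tournament, whose non-adaptive counterpart compares all pairs. Gopi et al. [10] give a nearly linear non-adaptive test. It uses a transformation depending on all $m$ distributions, and its cost is the inverse fourth power of their total variation separation. For the harder agnostic problem, Kamath et al. [11] show that $\tilde O(m^{3/2})$ fixed pairwise tests preserve total variation distances up to a constant. We know of no earlier result giving the optimal order of the error exponent for fixed partial likelihoods and general models.

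*Statement of Contributions:* Theorem 1 proves the linear law for Hellinger information, with no assumption on the distributions. Theorem 2 turns it into a fixed assignment for networks whose information is spread over sufficiently many agents. Theorem 3 attains the same order with $O(k)$ storage, including the decision rule, unless $k$ is within a polylogarithmic factor of $m$. Theorem 4 covers networks with arbitrarily uneven information, with a bound on total storage and a polylogarithmic loss. Theorem 5 gives worst-case lower bounds, including one for adaptive reassignment.

## II. Problem Formulation

Agents $\mathcal N=\{1,\dots,n\}$ communicate over a static, connected, undirected graph. The hypothesis set $\Theta$ has $m\ge3$ elements. Under $\theta\in\Theta$, agent $i$ receives observations $z_{i,t}$ with law $P_{i,\theta}$ and density $p_{i,\theta}$. The densities may vanish or be unbounded. The local and network squared Hellinger distances are

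$$h_i(a,b)=1-\int\sqrt{p_{i,a}\,p_{i,b}},\qquad H(a,b)=\sum_{i\in\mathcal N}h_i(a,b).$$

The following two assumptions apply to all results about networks.

**Assumption 1 (Independence).** Given $\theta$, observations are independent across agents and time.

**Assumption 2 (Identifiability).** $H_{\min}:=\min_{a\ne b}H(a,b)>0$.

The optimal centralized error exponent is the smallest Chernoff information $\mathcal C(a,b)$ between the joint laws [12]. Chernoff information lies between $-\sum_i\ln(1-h_i(a,b))$ and twice that number. Consequently,

$$H(a,b)\le \mathcal C(a,b)\le 3H(a,b)\quad\text{if all }h_i(a,b)\le\tfrac12. \tag{1}$$

We state our bounds in terms of $H$ and use (1) only to interpret them. The largest share of information held by one agent is

$$\delta=\max_{i}\ \max_{a\neq b}\ h_i(a,b)/H(a,b).$$

For identical agents, $\delta=1/n$.

**Hypothesis assignment.** Fix $2\le k\le m$. As in [1], an offline designer who knows the models chooses sets $\Theta_i\subseteq\Theta$ with $|\Theta_i|\le k$. Agent $i$ accesses $z_{i,t}$ only through the values $p_{i,\theta}(z_{i,t})$ for $\theta\in\Theta_i$. What fraction of $H$ can the designer retain for all pairs at once?

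Our constructions use only likelihood ratios. For $S\subseteq\Theta$, define the *partial likelihood vector*

$$\ell_i^S(z)=\Big(p_{i,\theta}(z)\Big/\sum_{\theta'\in S}p_{i,\theta'}(z)\Big)_{\theta\in S},$$

with the convention $0/0=0$ used throughout. It has a law under every hypothesis, including those outside $S$. Let $h_i^S(a,b)$ be the squared Hellinger distance between its laws under $a$ and $b$. Data processing gives $h_i^S\le h_i$.

**Distributed inference with limited storage.** Can the network extract this information when each agent stores only $O(k)$ numbers? We count running statistics, thresholds and labels. We exclude only the $k$ likelihood functions and the agent's knowledge of its own links. We do not require the agents tracking a hypothesis to form a connected subgraph, as [1] does. Instead, any agent may relay a sum.

## III. Choosing the Hypothesis Sets

### A. The linear law for one agent

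We drop the agent index in this subsection. If $a,b\in S$, then $h^S(a,b)=h(a,b)$. A uniformly random $k$-set therefore retains a fraction $k(k-1)/(m(m-1))$ in expectation. To do better, a set must carry information about pairs that it does not contain.

**Theorem 1.** *For any $m$ probability distributions and any $2\le k\le m$, there is a probability distribution $\lambda$ on sets $S\subseteq\Theta$ of size at most $k$ such that*

$$\mathbb E_{S\sim\lambda}\,h^S(a,b)\ \ge\ \frac{\lfloor k/2\rfloor}{m-1}\,h(a,b)\qquad\text{for all }a,b\in\Theta. \tag{2}$$

*No factor larger than $(k-1)/(m-1)$ is valid for all families.*

The proof combines sufficiency with the normalization of a graph Laplacian used in spectral sparsification [13]. The sampling step is the standard sampler for a determinantal projection process [14].

*Proof.* Let $G$ be the $m\times m$ matrix with entries $\frac12\int\sqrt{p_ap_b}$. Let $G^S$ be the corresponding matrix for the laws of $\ell^S$. Both are Gram matrices, hence positive semidefinite.

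They agree on $S\times S$. Indeed, for $\theta\in S$, the $\theta$-coordinate of $\ell^S$ is the density of $P_\theta$ with respect to $\sum_{\theta'\in S}P_{\theta'}$. These densities are functions of $\ell^S$, so passing to $\ell^S$ preserves the integrals.

For a pair $\alpha=\{a,b\}$, put $\chi_\alpha=\mathbf e_a-\mathbf e_b$, with either orientation. Then $h(\alpha)=\chi_\alpha^\top G\chi_\alpha$ and $h^S(\alpha)=\chi_\alpha^\top G^S\chi_\alpha$.

Set $r=\lfloor k/2\rfloor$ and $d=m-1$. Apply the minimax theorem to the finite game with payoff $h^S(\alpha)-(r/d)h(\alpha)$. It then suffices to find, for any weights $c_\alpha\ge0$, one set $S$ with $|S|\le k$ and

$$\sum_\alpha c_\alpha h^S(\alpha)\ge\frac rd\sum_\alpha c_\alpha h(\alpha). \tag{3}$$

By continuity we may assume that all weights are positive.

The Laplacian $L=\sum_\alpha c_\alpha\chi_\alpha\chi_\alpha^\top$ is positive definite on the $d$-dimensional space $\mathbf 1^\perp$. On that space, the vectors $x_\alpha=\sqrt{c_\alpha}\,L^{-1/2}\chi_\alpha$ satisfy $\sum_\alpha x_\alpha x_\alpha^\top=I$.

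Draw $r$ pairs in sequence. Let $\Pi_j$ be the orthogonal projection onto the span of the vectors $x_\alpha$ of the first $j$ pairs, with $\Pi_0=0$. Choose $\alpha$ next with probability $\|(I-\Pi_j)x_\alpha\|^2/(d-j)$. These probabilities sum to one. The increment $\Pi_{j+1}-\Pi_j$ is the projection onto $(I-\Pi_j)x_\alpha$, so

$$\mathbb E[\Pi_{j+1}-\Pi_j\mid\Pi_j]=\frac{I-\Pi_j}{d-j}.$$

By induction, $\mathbb E\,\Pi_r=(r/d)I$.

Let $S$ be the union of the chosen pairs, so that $|S|\le 2r\le k$. Let $M=L^{1/2}\Pi_rL^{1/2}$, extended by $M\mathbf 1=0$. Then $M\preceq L$. The range of $M$ is spanned by the chosen vectors $\chi_\alpha$, and $M$ is symmetric, so its entries vanish outside $S\times S$. Therefore

$$\sum_\alpha c_\alpha h^S(\alpha)=\operatorname{tr}(G^SL)\ \ge\ \operatorname{tr}(G^SM)=\operatorname{tr}(GM).$$

The last expression has expectation $(r/d)\operatorname{tr}(GL)$. Some outcome thus satisfies (3), which proves (2).

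For the final claim, take $P_\theta=N(\sigma\mathbf e_\theta,I_m)$. Observing $\ell^S$ is equivalent to observing the orthogonal projection $Q_Sz$ onto $\operatorname{span}\{\chi_\alpha:\alpha\subseteq S\}$. This subspace of $\mathbf 1^\perp$ has dimension at most $k-1$. Since $\sum_\alpha\chi_\alpha\chi_\alpha^\top=mI-\mathbf 1\mathbf 1^\top$,

$$\sum_\alpha h^S(\alpha)\le\frac{\sigma^2}{8}\sum_\alpha\|Q_S\chi_\alpha\|^2\le\frac{\sigma^2m(k-1)}8 .$$

On the other hand, $\sum_\alpha h(\alpha)=\binom m2(1-e^{-\sigma^2/4})$. Letting $\sigma\to0$ proves the claim. □

### B. A fixed assignment for the network

**Theorem 2.** *Let $2\le k\le m$ and $\delta\le k/(48\,m\ln m)$. There are sets $\Theta_i$ of size at most $k$ such that*

$$\sum_i h_i^{\Theta_i}(a,b)\ge\frac{k}{6m}H(a,b)\qquad\text{for all }a,b.$$

*The maximum likelihood estimate $\hat\theta_T$ based on all vectors $\ell_i^{\Theta_i}(z_{i,t})$, $t\le T$, satisfies*

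$$\mathbb P_a\{\hat\theta_T=b\}\le\exp\Big(-\frac{k}{6m}\,T\,H(a,b)\Big)\qquad\text{for all }T\text{ and }a\ne b. \tag{4}$$

*Proof.* Draw the sets independently, each from the distribution that Theorem 1 gives for its agent. Fix a pair $a\neq b$. The variables $h_i^{\Theta_i}(a,b)$ lie in $[0,\delta H(a,b)]$, and their sum has mean at least $kH(a,b)/(3m)$. By the multiplicative Chernoff bound, the sum falls below half this value with probability at most $\exp(-k/(24m\delta))\le m^{-2}$. Hence some assignment works for all pairs.

For that assignment, the Bhattacharyya bound gives $\mathbb P_a\{\hat\theta_T=b\}\le\prod_i(1-h_i^{\Theta_i}(a,b))^T$, which implies (4). □

This estimator needs the law of every partial likelihood vector under every hypothesis. The next section removes that storage requirement.

## IV. Distributed Inference with Limited Storage

The averaging rule of [1] cannot serve here. It compares cross-entropies averaged over different sets of agents, so the inequality in [1, Eqn. (19)] can fail. For example, let agent 1 observe a Bernoulli variable with parameter $0.1$ under the truth and $0.2$ under an alternative, and let it track both. Let its neighbor observe a fair coin and track only the truth. The averaged cross-entropies are about $0.51$ for the truth and $0.36$ for the alternative, so the alternative wins.

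We instead build a decision tree whose tests all collect data simultaneously. Hypotheses close to a threshold are passed to both children, as in Indyk's nearest neighbor structure [15]. Keeping the overlap small forces some tests to have narrow margins, and we give those tests more agents. The main point is that the total cost remains linear in $m$.

### A. A tree of overlapping tests

Define

$$J=\lceil2\ln m\cdot\ln\log_2m\rceil,\qquad\beta=\frac1{\ln m},\qquad F(s)=s^{1+\beta}e^{-s^{-1/5}},\qquad K=16e\cdot81^4 .$$

**Lemma 1 (Splitting).** *Let $2\le|X|\le m$, and let $y:X\to\mathbb R$ take the values $0$ and $1$. There are reals $u<v$ and an integer $1\le w\le J^2$ with $v-u\ge1/(8\sqrt w)$ such that $X_-=\{y<v\}$ and $X_+=\{y>u\}$ are nonempty proper subsets of $X$, and*

$$F(|X_-|)+F(|X_+|)+w/K\le F(|X|). \tag{5}$$

The proof is in Section VI. The offline design has three steps.

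*a) Tree.* The root is $X=\Theta$, and singletons are leaves. At any other node, choose $a,b\in X$ maximizing $H(a,b)$, and call the maximum $D$. Put

$$f_i=\frac{p_{i,b}-p_{i,a}}{p_{i,a}+p_{i,b}},\quad \xi_i(\theta)=\mathbb E_\theta f_i-\mathbb E_af_i,\quad \Xi=\sum_i\xi_i(b),\quad y(\theta)=\frac1\Xi\sum_i\xi_i(\theta). \tag{6}$$

The statistic $f_i$ is familiar from robust binary testing [16]. Lemma 2 below gives $\Xi\ge2D>0$. Since $y(a)=0$ and $y(b)=1$, Lemma 1 supplies the children $X_-,X_+$ and the *weight* $w$ of the node.

The depth is at most $m-1$. Sum (5) over the tree and use $F(m)\le em$ and $F(1)=1/e$. This shows that there are fewer than $8m$ leaves, hence fewer than $8m$ internal nodes, and that

$$\sum_{\text{nodes}}w\le Am,\qquad A:=eK. \tag{7}$$

*b) Teams.* Put

$$\rho=\min\{k/m,\ J^{-2}\},\qquad g=\lceil3A/\rho\rceil .$$

Partition the agents into $g$ cyclically ordered groups, chosen as in Section VI. Go through the internal nodes in any order and give each node the next $w$ groups. Their union is its *team* $V$. The groups of a team are distinct, because $w\le J^2\le g$.

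By (7), a group serves at most $\lceil Am/g\rceil\le\lfloor k/2\rfloor$ nodes. Let $\Theta_i$ be the union of the pairs $\{a,b\}$ at the nodes served by agent $i$. Then $|\Theta_i|\le k$.

*c) Thresholds.* With $q=w/g$, the threshold of a node is

$$\tau=\sum_{i\in V}\mathbb E_af_i+q\,\Xi\,\frac{u+v}2. \tag{8}$$

One member of the team stores $\tau$ and the labels of the two children. The sets $X$ are not stored.

### B. Estimation algorithm

> **Algorithm 1: Partial likelihood tree test**
>
> **Input:** observations $z_{i,1:T}$, the offline design, and a rooted spanning tree of the communication graph.
> **Output:** a common estimate $\hat\theta_T$.
>
> 1. At each time $t$, agent $i$ evaluates its assigned likelihoods. For every node it serves, it adds $f_i(z_{i,t})$ to a running sum.
> 2. At time $T$, start at the root of the decision tree.
> 3. Broadcast the label of the current node. Add its team's running sums along the spanning tree to obtain $Y$. The member holding $\tau$ and the child labels sends them along.
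> 4. Move to $X_-$ if $Y\le T\tau$, and to $X_+$ otherwise.
> 5. Repeat steps 3 and 4 until a leaf is reached, and broadcast its hypothesis.

Each agent stores $O(k)$ numbers. A decision takes at most $m-1$ queries, each sending $O(1)$ numbers over each edge of the spanning tree. This cost does not depend on $T$, and neither does the design.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $2\le k\le m$ and $\rho=\min\{k/m,J^{-2}\}$. Suppose that either*

1. *$\delta\le c\rho/\ln m$, or*
2. *all agents have the same observation model and $n\ge C/\rho$.*

*Then there is a design with $|\Theta_i|\le k$ and $O(k)$ stored numbers per agent for which Algorithm 1 satisfies*

$$\mathbb P_\theta\{H(\theta,\hat\theta_T)\ge x\}\le8m\,e^{-c\rho Tx}\qquad\text{for all }\theta,\ T\text{ and }x>0. \tag{9}$$

Taking $x=H_{\min}$ bounds the error probability. By the Borel–Cantelli lemma, the estimate is almost surely correct for all large $T$.

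For $k\le m/J^2$ we have $\rho=k/m$, with no logarithmic loss. Condition 2 then reads $nk\ge Cm$. Up to the constant, this is the storage needed merely to cover $\Theta$.

In source localization, a few sensors may hold most of the information about a given pair. The next result covers this case. Let $H_s(a,b)$ be the sum of the $s$ largest numbers among $h_1(a,b),\dots,h_n(a,b)$.

**Theorem 4.** *For any $\delta$ and any $1\le s\le n$, there is a design with $\sum_i|\Theta_i|\le16sm$ and $O(sm+n)$ stored numbers in total for which Algorithm 1 satisfies*

$$\mathbb P_\theta\{H_s(\theta,\hat\theta_T)\ge x\}\le8m\exp\Big(-\frac{Tx}{1600J^2}\Big)\qquad\text{for all }\theta,\ T\text{ and }x>0.$$

Since $H_s\ge(s/n)H$, the linear law holds for the *average* load up to a factor $O(J^2)$, however unevenly the information is spread. If $s$ sensors hold a constant share of each $H(a,b)$, the storage falls from order $nm$ to order $sm+n$, and the guaranteed exponent is still of order $H_{\min}/J^2$.

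## V. Examples and Lower Bounds

### A. The order $k/m$ is optimal

We use a hide-and-seek family in the style of [17]. All agents observe $z\in\{-1,1\}^\Theta$ with

$$p_\theta(z)=2^{-m}(1+\sigma z_\theta),\qquad0<\sigma\le\tfrac12. \tag{10}$$

Every pair has $h=(1-\sqrt{1-\sigma^2})/2\ge\sigma^2/4$ and $H=nh$. In particular, (1) applies.

**Theorem 5.** *Consider any protocol for (10) that accesses each observation through at most $k$ likelihood values. It may use unlimited memory and communication, and may choose the hypotheses adaptively and at random. Its worst-case error probability $\varepsilon_T$ satisfies*

$$\varepsilon_T\ge\tfrac14\exp(-16\,kTH/m).$$

*If the assignment is fixed, then also $\varepsilon_T\ge1-(4kTH/m+\ln2)/\ln m$.*

*Proof.* Evaluating $p_\theta(z)$ reveals exactly the coordinate $z_\theta$. Let $\mathbb P_0$ be the law of the transcript when all coordinates are fair. Let $N_\theta$ count the observations whose $\theta$-coordinate is read, so that $\sum_\theta N_\theta\le nkT$. The KL divergence between a fair and a biased coordinate is at most $\sigma^2\le4h$ in either direction.

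The two smallest values of $\mathbb E_0N_\theta$ are at most $nkT/(m-1)\le2nkT/m$. One of these two hypotheses has $\mathbb P_0\{\hat\theta_T\ne\theta\}\ge1/2$. For that $\theta$, data processing and the chain rule give

$$\tfrac12\ln\frac1{\mathbb P_\theta\{\hat\theta_T\ne\theta\}}-\ln2\ \le\ \mathrm{D_{KL}}(\mathbb P_0\|\mathbb P_\theta)\ \le\ 4h\,\mathbb E_0N_\theta\ \le\ \frac{8kTH}m .$$

This is the first bound.

For a fixed assignment, the counts $N_\theta$ are deterministic. Under the uniform prior, the mutual information between $\theta$ and the transcript is at most $\frac1m\sum_\theta\mathrm{D_{KL}}(\mathbb P_\theta\|\mathbb P_0)\le4kTH/m$. Fano's inequality gives the second bound. □

Thus, under the condition of Theorem 2, the worst-case time that the best fixed assignment needs to reach error $\varepsilon\le1/8$ is, up to rounding,

$$\Theta\Big(\frac mk\cdot\frac{\ln(m/\varepsilon)}{H_{\min}}\Big).$$

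The same family shows that a condition on $\delta$ is needed. Here $\delta=1/n$. If $nk\le m-2$, any fixed assignment leaves two coordinates unread, and the corresponding hypotheses cannot be distinguished. So the threshold in Theorem 2 cannot be raised by more than a factor $O(\ln m)$.

### B. Two settings where the loss is quadratic

*The assignment must use the models.* Fix any distribution on $k$-sets before seeing the models. Some pair $\{a,b\}$ is contained in $S$ with probability at most $\kappa:=k(k-1)/(m(m-1))$. Take Gaussians with identity covariance and means $\mathbf e_\theta$, except that $b$ has mean $\mathbf e_a+\epsilon\mathbf e_b$.

Observing $\ell^S$ amounts to projecting onto the span of the differences of the means in $S$. Unless $S$ contains both $a$ and $b$, the projection of $\mathbf e_b$ has norm at most $\epsilon$. The retained fraction of $h(a,b)$ is therefore at most $\kappa+O(\epsilon^2)$.

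*Nearly decisive observations behave differently.* Let $z$ range over the vectors in $\{0,1,2\}^\Theta$ with exactly one zero, and let $p_\theta(z)\propto\epsilon^{z_\theta}$ with $0<\epsilon<1$. By symmetry, the normalizing constants are equal, and all pairs have the same single-agent Chernoff information $\mathcal C_1$. It tends to infinity as $\epsilon\to0$.

Suppose $b\notin S$. Let $z$ have $z_a=0$ and all other entries $1$. Let $z'$ have $z'_b=0$, $z'_a=1$ and all other entries $2$. Then $\ell^S(z)=\ell^S(z')$ and $P_a(z)=P_b(z')\ge1/(m2^m)$. Hence $S$ retains Chernoff information at most $\ln(m2^m)$ about this pair.

In any fixed assignment to $n$ such agents, some pair is held by at most $\kappa n$ agents. The error exponent is then at most $n(\kappa\,\mathcal C_1+\ln(m2^m))$, a fraction $\kappa+o(1)$ of the centralized exponent. A restriction such as the one in (1) is therefore necessary when comparing with Chernoff information.

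## VI. Proofs of the Convergence Bounds

We use Bernstein's inequality [18] in the following form. If independent centered variables are bounded by $B$ in absolute value and have total variance at most $\nu$, their sum is at least $t>0$ with probability at most $\exp(-t^2/(2\nu+2Bt/3))$.

**Proof of Lemma 1.** Write $N=|X|$. Replacing $y$ by $1-y$ if necessary, assume that at most $N/2$ points have $y<1/2$. Set $u_1=0$ and, for $1\le j\le J$,

$$w_j=\min\{j^2,J\}^2,\qquad u_{j+1}=u_j+\frac1{8\sqrt{w_j}} .$$

Then $u_{J+1}\le(\pi^2/6+1)/8<1/2$. The counts $s_j=|\{y\le u_j\}|$ therefore satisfy $1\le s_1\le\dots\le s_{J+1}\le N/2$. Call step $j$ *good* if

$$s_{j+1}\le s_j\,(N/s_{j+1})^\beta\exp\big(s_{j+1}^{-1/5}/16\big). \tag{11}$$

The factor $(N/s_{j+1})^\beta$ follows Seymour's region-growing argument [19]. The last factor will control the weights.

At a bad step, $\ln(N/s_j)>(1+\beta)\ln(N/s_{j+1})$. If all $J$ steps were bad, then $\ln(1+\beta)\ge\beta/2$ would give

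$$\ln(N/s_{J+1})<e^{-\beta J/2}\ln m\le\ln2,$$

which is impossible. Let $j$ be the first good step.

Put $t_l=s_l^{1/5}\ge1$. At a bad step $l$ we also have

$$t_l<t_{l+1}e^{-1/(80t_{l+1})}\le t_{l+1}-\frac{t_{l+1}}{80t_{l+1}+1}\le t_{l+1}-\frac1{81}.$$

Hence $t_{j+1}\ge t_j\ge j/81$. Writing $s=s_{j+1}$, we obtain

$$w_j\le j^4\le81^4s^{4/5}. \tag{12}$$

Take $u=u_j$, $v=u_{j+1}$ and $w=w_j$. A point with $y=0$ lies only in $X_-$, and a point with $y=1$ lies only in $X_+$. Moreover, $|X_-|\le s$ and $|X_+|=N-s_j$.

The function $\phi(x)=F(x)/x$ is increasing, so $F(N)-F(N-s_j)\ge s_j\phi(N)$. Since $N\ge2s$ and $1-2^{-1/5}>1/8$,

$$\phi(N)\ge\phi(s)\,(N/s)^\beta\exp(s^{-1/5}/8).$$

Combining this with (11), the bound $F(s)\ge s/e$, and (12) gives

$$s_j\phi(N)\ge F(s)\exp(s^{-1/5}/16)\ge F(s)+\frac{s^{4/5}}{16e}\ge F(|X_-|)+\frac wK .$$

This proves (5). □

The next lemma controls a pairwise statistic under hypotheses outside its pair.

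**Lemma 2 (Moments).** *For $a,b,\theta\in\Theta$, define $f_i,\xi_i$ by (6) and put $\eta_i=h_i(a,b)+h_i(a,\theta)$. Then*

$$\xi_i(b)\ge2h_i(a,b),\qquad\mathbb E_\theta f_i^2\le6\eta_i,\qquad|\xi_i(\theta)|\le5\eta_i .$$

*Proof.* Drop the index $i$. We have

$$\xi(b)=\int\frac{(p_a-p_b)^2}{p_a+p_b}=\int(p_a+p_b)f^2 .$$

This lies between $2h(a,b)$ and $4h(a,b)$, because $1\le(\sqrt{p_a}+\sqrt{p_b})^2/(p_a+p_b)\le2$ wherever $p_a+p_b>0$. In particular, $\|f\sqrt{p_a}\|_2\le2\sqrt{h(a,b)}$. Since $|f|\le1$, the triangle inequality gives

$$\|f\sqrt{p_\theta}\|_2\le2\sqrt{h(a,b)}+\sqrt{2h(a,\theta)}\le\sqrt{6\eta}.$$

Finally, write $p_\theta-p_a=(\sqrt{p_\theta}-\sqrt{p_a})(\sqrt{p_\theta}+\sqrt{p_a})$. The Cauchy–Schwarz inequality yields

$$|\xi(\theta)|\le\sqrt{2h(a,\theta)}\,\Big(4\sqrt{h(a,b)}+\sqrt{2h(a,\theta)}\Big)\le5\eta.\qquad\square$$

Call a partition into $g$ groups *balanced* if the following holds. For every union $V$ of $w$ consecutive groups, $1\le w\le g$, and all $a\ne b$ and $\theta$ with $H(a,\theta)\le D:=H(a,b)$,

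$$\sum_{i\in V}\eta_i\le3qD,\qquad\Big|\sum_{i\in V}\xi_i(\theta)-q\sum_i\xi_i(\theta)\Big|\le\Gamma:=\frac{qD}{16\sqrt w}, \tag{13}$$

where $q=w/g$. Taking $\theta=b$ shows that every such $V$ is nonempty.

**Lemma 3 (Balanced groups).** *If $\delta\le c\rho/\ln m$ with a sufficiently small absolute constant $c$, a balanced partition exists.*

*Proof.* Place the agents in independent, uniformly random groups. Fix a block of $w$ groups and a triple $a,b,\theta$ as above. Then $\eta_i\le2\delta D$ and $\sum_i\eta_i\le2D$.

Let $x_i$ denote either $\eta_i$ or $\xi_i(\theta)$. By Lemma 2, the independent centered variables $(\mathbf 1\{i\in V\}-q)x_i$ are bounded by $10\delta D$ and have total variance at most $100q\delta D^2$. Since $\Gamma\le qD/16$, their sum exceeds $\Gamma$ in absolute value with probability at most

$$2\exp\Big(-\frac{\Gamma^2}{201q\delta D^2}\Big)\le2\exp\Big(-\frac1{52000\,g\delta}\Big).$$

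Outside these two events, both parts of (13) hold. There are at most $2m^3g^2$ events in all. Now $g\le4A/\rho=O(m)$ and $1/(g\delta)\ge\ln m/(4Ac)$. For small enough $c$, the union bound is less than one. □

**Proof of Theorem 3.** Under condition 1, use the partition from Lemma 3. Under condition 2, take $C=4A$, so that $n\ge g$. Apply the design to $g\lfloor n/g\rfloor$ agents divided into equal groups, and let the others only relay. This multiplies $H$ by a common factor of at least $1/2$. The partition is balanced, because each team sum is exactly $q$ times the full sum.

Fix the true hypothesis $\theta$ and an internal node $X$ containing it. The test at $X$ is defined whether or not the algorithm visits $X$. Say that it *drops* $\theta$ if it selects a child that omits $\theta$. By the choice of $a,b$, we have $H(a,\theta)\le D$, so (13) applies.

Suppose $\theta\notin X_+$, that is, $y(\theta)\le u$. By (8), (13), $\Xi\ge2D$ and $v-u\ge1/(8\sqrt w)$,

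$$\sum_{i\in V}\mathbb E_\theta f_i\ \le\ \tau-q\,\Xi\,\frac{v-u}2+\Gamma\ \le\ \tau-\Gamma .$$

Symmetrically, this mean is at least $\tau+\Gamma$ if $\theta\notin X_-$. If $\theta$ lies in both children, it cannot be dropped.

The statistic $Y$ is a sum of independent terms, each within $2$ of its mean. By Lemma 2 and (13), its variance is at most $18qDT$. Bernstein's inequality gives

$$\mathbb P_\theta\{X\text{ drops }\theta\}\le\exp\Big(-\frac{T\Gamma^2}{37qD}\Big)\le\exp\Big(-\frac{TD}{10^4g}\Big). \tag{14}$$

The weight $w$ has cancelled, because the larger team compensates for the narrower margin.

Now suppose $H(\theta,\hat\theta_T)\ge x>0$. The last node on the algorithm's path that contains $\theta$ drops it. That node also contains $\hat\theta_T$, so it has $D\ge x$. Sum (14) over the fewer than $8m$ internal nodes that contain $\theta$ and have $D\ge x$. Since $g\le4A/\rho$, this gives (9), after decreasing $c$ if necessary. □

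**Proof of Theorem 4.** At a node $X$, choose $a,b\in X$ and a team $V$ of $s$ agents jointly to maximize $D=\sum_{i\in V}h_i(a,b)$. Thus $D=\max_{a,b\in X}H_s(a,b)>0$. Define $\Xi$ and $y$ by (6) with sums restricted to $V$. Apply Lemma 1, and use the threshold (8) with $q=1$.

There are again fewer than $8m$ internal nodes. Each uses two hypotheses and $O(1)$ numbers at each of $s$ agents, which gives the storage bounds.

For $\theta\in X$, maximality gives $\sum_{i\in V}\eta_i\le2D$, so $Y$ has variance at most $12DT$. If $\theta$ lies in only one child, the mean of $Y/T$ is on the correct side of $\tau$ by at least $\Xi(v-u)/2\ge D/(8J)$. By Bernstein's inequality, $X$ drops $\theta$ with probability at most $\exp(-TD/(1600J^2))$. The same union bound as before completes the proof. □

## VII. Conclusion

Suitably chosen sets of $k$ out of $m$ likelihoods retain, on average, a fraction of order $k/m$ of the Hellinger information about every pair of hypotheses. When information is spread over enough agents and single observations are not nearly decisive, $k/m$ is also the optimal worst-case fraction of the centralized error exponent, up to constants. Adaptive reassignment does not improve this order.

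Three gaps remain. The best factor in Theorem 1 is determined only within a factor of two for $k>2$. The constants in Theorem 3 are large, so it establishes the order of the trade-off and would need tuning for practical use. Finally, for $m/J^2<k<m$ we attain the linear law with the estimator of Theorem 2, but our bound with $O(k)$ storage loses a factor of up to $J^2$.
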